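\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\Sdet}{\operatorname{Sdet}}
\newcommand{\head}[1]{\vskip 1cm\noindent{\bf #1}\par\nobreak\vskip 0.4cm}

\begin{document}

\centerline{\Large\bf From the zero-momentum partially quenched}
\vskip 0.3cm
\centerline{\Large\bf partition function to the chiral GUE: a short proof}
\vskip 0.6cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 1cm

\centerline{\bf Abstract}
\vskip 0.2cm
We give a short proof of the result of Osborn, Toublan and Verbaarschot that
the zero-momentum partition function of partially quenched Chiral Perturbation
Theory (pqChPT) yields the microscopic spectral density of chiral Random Matrix
Theory (chRMT) in the unitary class. The proof covers any number of sea quarks,
any real sea quark masses and any fixed topological charge. When the
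boson-boson entry of the supermatrix is replaced by its Schur complement, the
Grassmann integral becomes Gaussian. Its value is exactly the factor that
enlarges the Vandermonde determinant of the ordinary unitary integral by one
variable. This evaluates the compact and the noncompact partition function
together. The normalization, Damgaard's relation and the valence quark mass
dependence of the condensate are then read off from one determinant of Bessel
functions. We use neither the supersymmetric Itzykson-Zuber integral nor
superbosonization, and no Efetov-Wegner terms occur.

\vskip 0.4cm
\noindent{\it PACS:} 11.30.Rd, 12.39.Fe, 02.10.Yn\\
{\it Keywords:} Microscopic spectral density; Partial quenching; Supergroup
integrals; Schur complement; Chiral Gaussian Unitary Ensemble

\head{1. Introduction}

The chiral condensate $\Sigma_0$ measures the density of small eigenvalues
$\lambda$ of the QCD Dirac operator \cite{BC}. In a volume $V$ these
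eigenvalues are resolved individually in the variable $u=\lambda V\Sigma_0$.
Their limiting density $\rho_S(u)$ was conjectured to be that of chRMT
\cite{SV}, where it can be computed exactly \cite{VZ,massive}. On the same
scale the quark mass dependence of QCD is described by the finite volume
partition function \cite{LS}. For $n$ flavors and topological charge $\nu$ it
reads
\begin{equation}
Z^{\rm eff}_n(x_1,\dots,x_n)=\int_{U(n)}dA\,(\det A)^{-\nu}\,
e^{\frac12\Tr X(A+A^{-1})},\qquad X={\rm diag}(x_1,\dots,x_n).
\label{zeff}
\end{equation}
Here $dA$ is the normalized Haar measure, and masses are in units of
$1/V\Sigma_0$. The sign of the integer $\nu$ is a convention, and we take
$\nu\ge0$. Damgaard observed that $\rho_S$ can be expressed through
(\ref{zeff}) with two additional flavors of imaginary mass \cite{Dam}.

Osborn, Toublan and Verbaarschot \cite{OTV} obtained this relation, and with
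it the density of chRMT, from the zero-momentum sector of pqChPT \cite{BG}. The
two additional flavors are a valence quark and its bosonic ghost. This is the
theorem we prove. As in \cite{OTV}, the starting point is the zero-momentum
superintegral. We do not address its derivation from QCD or the perturbative
results of that paper.

The calculation in \cite{OTV}, done for $\nu=0$, diagonalizes the supermatrix.
It requires the Berezinian of this transformation, the supersymmetric
Itzykson-Zuber integral \cite{SIZ}, and Wegner's theorem for the normalization.
In the presence of sea quarks it also replaces the noncompact measure by the
compact one, on the basis of an argument taken over from chRMT.

Three other routes have been followed since. In \cite{DOTV} the noncompact
integral is expanded in exponential coordinates. This gives a triple sum of
unitary integrals, which is evaluated for massless quarks at $\nu=0$ and for one
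sea quark. In \cite{LWGW} the compact integral at $\nu=0$ is reduced by a
supercharacter expansion to a power series identity, later proved in
\cite{He}. The general equivalence with chRMT was established by Basile and
Akemann \cite{BA} by means of the superbosonization theorem \cite{BA,LSZ,BEKYZ}.
On that route the value of the superintegral comes from a separate random
matrix calculation. It is a determinant of Bessel functions, conjectured in
\cite{SpV} and derived in \cite{FS,FA} (see also the discussion in
\cite{SpV2}).

The final formulas below are therefore known. What we add is a direct
evaluation in which the only operation on anticommuting variables, after one
shift, is a Gaussian integral. The shift to the Schur complement is familiar
from superbosonization \cite{BEKYZ}, and it was used for a partition function
with one bosonic flavor in \cite{SVZ}. Block coordinates have also been used
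recently for the supersymmetric Itzykson-Zuber integral \cite{Por}. The
observation that we have not seen elsewhere is that, for the chiral Lagrangian,
the Gaussian integral completes a Vandermonde determinant. The ghost then enters
as one more row, and the choice between the two measures affects only the
contour in that row.

Section 2 contains the definitions and the statements. The superintegral is
evaluated in section 3. The spectral density is extracted in section 4, and
massless sea quarks are treated in section 5. To keep the proof self-contained,
the random matrix limit is computed in section 6. We conclude in section 7.
Appendix A, which is not needed for the proof, extends section 3 to several
ghosts.

\head{2. The Partially Quenched Partition Function}

We consider $n=N_f+1$ quarks with mass matrix $X$ and one ghost with mass $y$.
The zero-momentum field is the supermatrix
\begin{equation}
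U=\begin{pmatrix}A&\alpha\\ \beta&b\end{pmatrix},\qquad
\Str U=\Tr A-b,\qquad \Sdet U=\frac{\det A}{b-\beta A^{-1}\alpha},
\end{equation}
where $A\in U(n)$, and $\alpha$ and $\beta$ are a column and a row of $n$
Grassmann variables. Under multiplication of $U$ by $g$ on either side, the flat
measure acquires the factor $(\Sdet g)^{n-1}$, because $n$ of the columns (or
rows) have one parity and one has the other. The flat measure of the block $A$
is proportional to $(\det A)^n dA$. The invariant measure thus has the standard
form \cite{BA,LSZ}
\begin{equation}
dU=\gamma\,(\Sdet U)^{1-n}(\det A)^n\,dA\,db\,d\alpha\,d\beta,\qquad
\int d\alpha\,d\beta\;e^{-\frac12\beta C\alpha}=\det C,
\label{measure}
\end{equation}
where the second equation fixes the normalization of the Berezin integral. The
partition function is
\begin{equation}
Z(x_1,\dots,x_n|y)=\int dU\,(\Sdet U)^{-\nu}\,e^{\frac12\Str M(U+U^{-1})},
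\qquad M={\rm diag}(X,y).
\label{zpq}
\end{equation}
For the noncompact measure, $b$ runs over $(0,\infty)$, with $\gamma=1/2$ and
${\rm Re}\,y>0$. For the compact measure, that of $U(n|1)$, $b$ runs over the
unit circle, with $\gamma=1/2\pi i$ and any complex $y$. We write $Z$ in the
first case and $Z^c$ in the second.

Let the quark masses be a valence mass $x$ and real sea masses
$\mu=(\mu_1,\dots,\mu_{N_f})$. The generating function, the valence condensate
in units of $\Sigma_0$, and the spectral density for $u>0$ are
\begin{equation}
G(x|y)=\frac{Z(x,\mu|y)}{Z(y,\mu|y)},\qquad
\Sigma(x)=\partial_xG(x|y)\big|_{y=x},\qquad
\rho_S(u)=\frac1\pi\lim_{\epsilon\downarrow0}{\rm Re}\,\Sigma(iu+\epsilon).
\label{defs}
\end{equation}
A common factor $\prod_f\mu_f^\nu$ is cancelled in $G$ before any sea mass is
set to zero. If $\Sigma$ is extended to the left half plane as an odd function,
$2\pi\rho_S$ is its discontinuity across the imaginary axis, which is the
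definition used in \cite{OTV}.

We write $\Delta(a)=\prod_{i<j}(a_j-a_i)$ and introduce two row vectors of
modified Bessel functions,
\begin{equation}
f_j(x)=x^{j-\nu}I_{\nu+j}(x),\qquad k_j(y)=(-y)^jK_{\nu+j}(y),\qquad
j=0,1,2,\dots
\end{equation}
Determinants are specified by their rows, each cut to the appropriate length.
We set
\begin{equation}
F_r(x_1,\dots,x_r)=\frac{\det[f(x_1);\dots;f(x_r)]}{\Delta(x_1^2,\dots,x_r^2)},
\qquad c_r=\prod_{j=0}^{r-1}2^jj!\,,\qquad F_0=c_0=1.
\label{F}
\end{equation}
Since $f_j$ is entire in $x^2$, so is $F_r$ in each $x_i^2$. Such quotients are
always understood by continuity at coinciding masses. We shall prove the
following statements for all $N_f\ge0$ and $\nu\ge0$.

\vskip 0.2cm\noindent
(i) For arbitrary complex quark masses,
\begin{align}
Z^{\rm eff}_n(x_1,\dots,x_n)&=c_n(\det X)^\nu F_n(x_1,\dots,x_n),
\label{reseff}\\
Z(x_1,\dots,x_n|y)&=c_n(\det X)^\nu\,
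\frac{\det[k(y);f(x_1);\dots;f(x_n)]}{\Delta(x_1^2,\dots,x_n^2)}
\qquad({\rm Re}\,y>0),\label{resnc}\\
Z^c(x_1,\dots,x_n|y)&=\frac{(-1)^\nu}{2^nn!}\prod_{i=1}^n(x_i^2-y^2)\;
Z^{\rm eff}_{n+1}(y,x_1,\dots,x_n).\label{resc}
\end{align}
The last equation is the reduction to $N_f+2$ ordinary flavors found in
\cite{OTV}.

\vskip 0.2cm\noindent
(ii) For real sea masses and $u>0$, Damgaard's relation holds in the form
\begin{equation}
\rho_S(u)=u^{2\nu+1}\prod_{f=1}^{N_f}(u^2+\mu_f^2)\;
\frac{F_{N_f+2}(iu,iu,\mu)}{F_{N_f}(\mu)} .
\label{damgaard}
\end{equation}
(The prefactor $1/2$ in \cite{OTV} corresponds to normalizing the $r$-flavor
partition function as $2^{r/2}F_r$.)

\vskip 0.2cm\noindent
(iii) For massless sea quarks, with $a=N_f+\nu$, ${\rm Re}\,x>0$ and $u>0$,
\begin{align}
\Sigma(x)&=x\,[I_a(x)K_a(x)+I_{a+1}(x)K_{a-1}(x)]+\frac\nu x,\label{sig0}\\
\rho_S(u)&=\frac u2\,[J_a^2(u)-J_{a+1}(u)J_{a-1}(u)].\label{rho0}
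\end{align}

\noindent
(iv) For real sea masses and $x,y,u>0$, the functions $G$, $\Sigma$ and
$\rho_S$ are the microscopic limits of the corresponding quantities in the
chiral Gaussian Unitary Ensemble (chGUE), as defined in section 6.

\head{3. Evaluation of the Superintegral}

We begin with the Grassmann variables. At fixed $A$, $\alpha$ and $\beta$ we
replace $b$ by the Schur complement $s=b-\beta A^{-1}\alpha$. The diagonal
blocks of $U^{-1}$ are $A^{-1}+s^{-1}A^{-1}\alpha\beta A^{-1}$ and $s^{-1}$.
Therefore
\begin{equation}
\Str M(U+U^{-1})=\Tr X(A+A^{-1})-y(s+s^{-1})
-\beta\,(sA)^{-1}(XA^{-1}+ys)\,\alpha ,
\label{action}
\end{equation}
and the measure is $dU=\gamma\det(sA)\,dA\,(ds/s)\,d\alpha\,d\beta$.

The variable $s$ may be integrated along the original contour of $b$. Indeed,
the shift is nilpotent and independent of $b$, so by Taylor's formula it changes
the integrand by a finite sum of total $b$-derivatives. The functions being
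differentiated are Laurent polynomials in $b$ times $e^{-y(b+1/b)/2}$. They are
single valued on the circle, and for ${\rm Re}\,y>0$ they vanish at both ends
of $(0,\infty)$. There is no boundary term in either case.

The integral over $\alpha$ and $\beta$ is now Gaussian. It equals
$\det(XA^{-1}+ys)/\det(sA)$, and the denominator cancels against the measure.
For both measures the partition function becomes
\begin{equation}
\gamma\int\frac{ds}s\,s^\nu e^{-\frac y2(s+1/s)}
\int_{U(n)}dA\,(\det A)^{-\nu}\det(XA^{-1}+ys)\,e^{\frac12\Tr X(A+A^{-1})}.
\label{ordinary}
\end{equation}

The remaining unitary integral is done in the usual way, by absorbing the mass
matrix into the integration variable (compare \cite{MMS}). For any polynomial
$p$,
\begin{multline}
\int_{U(n)}dA\,(\det A)^{-\nu}\det p(XA^{-1})\,e^{\frac12\Tr X(A+A^{-1})}\\
=\frac{c_n}{\Delta(x^2)}\int_{[0,2\pi]^n}\Delta(z)\prod_{i=1}^n
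p(z_i)\,e^{i\nu\theta_i+x_i\cos\theta_i}\frac{d\theta_i}{2\pi},
\qquad z_i=x_ie^{i\theta_i}.
\label{unitary}
\end{multline}
After multiplication by $\Delta(x^2)$ both sides are entire in the $x_i$, so it
is enough to prove this for $|x_i|=1$ with distinct $x_i^2$. Then $B=XA^{-1}$
is Haar distributed, and the integrand is
\[
(\det B/\det X)^{\nu}\det p(B)\,e^{\frac12\Tr B+\frac12\Tr X^2B^{-1}} .
\]
By Weyl's integration formula, $B=T\,{\rm diag}(z)\,T^{-1}$ with $T$ Haar
distributed and with eigenvalue density $\Delta(z)\Delta(1/z)/n!$ on the
normalized torus. The average over $T$ is the ordinary
Harish-Chandra-Itzykson-Zuber integral \cite{HCIZ},
\begin{equation}
\int_{U(n)}dT\,e^{\frac12\Tr[{\rm diag}(\xi)\,T\,{\rm diag}(\eta)\,T^{-1}]}
=c_n\frac{\det[e^{\xi_i\eta_j/2}]}{\Delta(\xi)\Delta(\eta)},
\qquad \xi,\eta\in\mathbb C^n,
\label{hciz}
\end{equation}
at $\xi=x^2$ and $\eta=1/z$. The factor $\Delta(1/z)$ cancels. By the
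antisymmetry of $\Delta(z)$, each of the $n!$ terms of the determinant
contributes as much as the diagonal one. Setting $z_i=x_ie^{i\theta_i}$ gives
(\ref{unitary}).

In (\ref{ordinary}) we have $p(z)=z+ys$. The key identity is
\begin{equation}
\Delta(z_1,\dots,z_n)\prod_{i=1}^n(z_i+ys)=\Delta(-ys,z_1,\dots,z_n).
\label{key}
\end{equation}
The right hand side is the determinant with rows $(-ys)^j,z_1^j,\dots,z_n^j$,
where $j=0,\dots,n$. Each integration variable occurs in one row only, so we
integrate row by row. The standard integral representations of the Bessel
functions \cite{DLMF} give
\begin{align}
\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{i\nu\theta+x\cos\theta}(xe^{i\theta})^j
&=x^\nu f_j(x),\nonumber\\
\int_0^\infty\frac{ds}{2s}\,s^\nu e^{-\frac y2(s+1/s)}(-ys)^j&=k_j(y),
\label{rows}\\
\oint\frac{ds}{2\pi is}\,s^\nu e^{-\frac y2(s+1/s)}(-ys)^j&=(-y)^\nu f_j(y).
\nonumber
\end{align}
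The first line, used in (\ref{unitary}) with $p=1$, gives the known formula
(\ref{reseff}) \cite{BRT}. The first two lines give (\ref{resnc}). By the third
line, a compact ghost contributes the row of an ordinary quark of mass $y$, up
to the sign $(-1)^\nu$. Since
$\Delta(y^2,x^2)=\Delta(x^2)\prod_i(x_i^2-y^2)$ and $c_{n+1}=2^nn!\,c_n$, this
is (\ref{resc}). Statement (i) is proved.

\head{4. Normalization and Microscopic Spectral Density}

We first compute the denominator of $G$. By the Bessel recurrences, both
$v_j=f_j(x)$ and $v_j=k_j(x)$ satisfy
\begin{equation}
v_{j+2}+2(\nu+j+1)v_{j+1}=x^2v_j .
\end{equation}
Consider $\det[k(y);f(y);f(\mu_1);\dots;f(\mu_{N_f})]$. Starting from the last
column, add to column $j+2$ the multiple $2(\nu+j+1)$ of column $j+1$ and the
multiple $-y^2$ of column $j$. The new entry is zero in the first two rows and
$(\mu_f^2-y^2)f_j(\mu_f)$ in the others. The matrix is now block triangular.
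Its $2\times2$ block has determinant $y^{-\nu}$, by the Wronskian identity
\begin{equation}
y\,[I_{\nu+1}(y)K_\nu(y)+I_\nu(y)K_{\nu+1}(y)]=1 .
\label{wronskian}
\end{equation}
The factors $\mu_f^2-y^2$ cancel against those in $\Delta(y^2,\mu^2)$, and we
obtain
\begin{equation}
Z(y,\mu|y)=c_n\prod_f\mu_f^\nu\;F_{N_f}(\mu)
=2^{N_f}N_f!\;Z^{\rm eff}_{N_f}(\mu).
\label{norm}
\end{equation}
Thus the valence quark and the ghost cancel at equal mass, and
\begin{equation}
G(x|y)=\frac{x^\nu\det[k(y);f(x);f(\mu_1);\dots;f(\mu_{N_f})]}
{\Delta(x^2,\mu^2)\,F_{N_f}(\mu)} .
\label{G}
\end{equation}
We have $F_{N_f}(\mu)>0$ for real $\mu$. This is shown after (\ref{limit}),
independently of the present section.

The discontinuity comes from the logarithm in the first row. For an integer
$a\ge0$, the series for $K_a$ \cite[Eq.~10.31.1]{DLMF} has the form
\begin{equation}
K_a(y)=(-1)^{a+1}I_a(y)\log y+y^{-a}E_a(y^2).
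\label{log}
\end{equation}
Here $E_a$, like $H$ and $h$ below, is an entire function with real Taylor
coefficients. The coefficient of $\log y$ in $k_j(y)$ is therefore
$-(-y)^\nu f_j(y)$, which is minus the compact row in (\ref{rows}). By
linearity in this row,
\begin{equation}
Z=-Z^c\log y+y^{-\nu}(\det X)^\nu H(x_1^2,\dots,x_n^2,y^2).
\label{split}
\end{equation}
We divide by (\ref{norm}) and differentiate with respect to the valence mass at
$y=x$. In the first term the derivative must act on the factor $x^2-y^2$ of
(\ref{resc}). Hence
\begin{equation}
\Sigma(x)=-2x\log x\;(-x^2)^\nu\prod_f(\mu_f^2-x^2)\,
\frac{F_{N_f+2}(x,x,\mu)}{F_{N_f}(\mu)}+\frac{h(x^2)}x .
\end{equation}
At $x=iu$ the last term is imaginary, the functions of $x^2$ are real, and
${\rm Re}(-2x\log x)=\pi u$. This proves statement (ii).

Equation (\ref{split}) also justifies the use of the compact measure for the
discontinuity in \cite{OTV}. The normalization, however, has to be taken from
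the noncompact integral (\ref{norm}), because $Z^c$ vanishes at $x=y$.

\head{5. Massless Sea Quarks}

We display the dependence on $\nu$ by a superscript. For $\mu_1=0$ only the
first entry of the row $f(\mu_1)$ is nonzero. We expand the determinants in
(\ref{G}) and in $F_{N_f}$ along this row, and use
\[
f^\nu_{j+1}(x)=x^2f^{\nu+1}_j(x),\qquad k^\nu_{j+1}(y)=-y\,k^{\nu+1}_j(y).
\]
With $\mu'=(\mu_2,\dots,\mu_{N_f})$ we have
$\Delta(x^2,0,\mu'^2)=-x^2\prod_{f\ge2}\mu_f^2\;\Delta(x^2,\mu'^2)$ and
$F^\nu_{N_f}(0,\mu')=f^\nu_0(0)F^{\nu+1}_{N_f-1}(\mu')$. The result is the
familiar duality between flavor and topology,
\begin{equation}
G^\nu(x|y;0,\mu')=\frac yx\,G^{\nu+1}(x|y;\mu').
\end{equation}
If all sea quarks are massless, $N_f$ such steps leave a $2\times2$
determinant,
\begin{equation}
G(x|y)=\Big(\frac yx\Big)^{N_f}[\,xI_{a+1}(x)K_a(y)+yI_a(x)K_{a+1}(y)\,],
\qquad a=N_f+\nu .
\end{equation}
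We use $(xI_{a+1})'=xI_a-aI_{a+1}$, $xI_a'=xI_{a+1}+aI_a$ and
$xK_{a+1}=xK_{a-1}+2aK_a$. Together with (\ref{wronskian}), these show that the
$x$-derivative of the bracket at $y=x$ is $x[I_aK_a+I_{a+1}K_{a-1}]+a/x$. The
prefactor contributes $-N_f/x$, which gives (\ref{sig0}).

By (\ref{log}), the expression (\ref{sig0}) equals
$(-1)^{a+1}x[I_a^2-I_{a+1}I_{a-1}]\log x$ plus an odd Laurent series with real
coefficients. (For $a=0$ recall that $K_{-1}=K_1$ and $I_{-1}=I_1$.) Taking the
real part at $x=iu$, with $I_a(iu)=i^aJ_a(u)$, we find (\ref{rho0}). This
proves statement (iii). For $\nu=0$ these are the formulas of \cite{OTV}, first
found in chRMT \cite{VZ,Vval}. The quenched case is $N_f=0$.

\head{6. The Microscopic Limit of chRMT}

This section uses the standard method for averages of characteristic
polynomials \cite{BH,FS,FA}, and Damgaard's argument for the density
\cite{Dam}.

Let $W$ be a complex $(N+\nu)\times N$ matrix with weight
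$e^{-\Tr W^\dagger W}$. The eigenvalues $t_k>0$ of $W^\dagger W$ are the
squares of the nonzero Dirac eigenvalues. Their joint density is
\cite{Forrester}
\begin{equation}
\frac1{C_N}\Delta(t)^2\prod_{k=1}^Nw(t_k),\qquad w(t)=t^\nu e^{-t},\qquad
C_N=N!\prod_{l=0}^{N-1}l!\,(l+\nu)!\,,
\end{equation}
and we denote the average by $\langle\cdots\rangle_N$. The partition function
with squared masses $q_i$, without the zero mode factors, is
\begin{equation}
{\cal Z}_N(q_1,\dots,q_r)=\Big\langle\prod_{k}\prod_{i}(t_k+q_i)\Big\rangle_N .
\end{equation}
It shortens the formulas to define the chGUE with sea quarks using $N+1$
eigenvalues. We include the factor $\prod_{k,f}(t_k+\mu_f^2/4N)$ in the weight
and set $u_k=2\sqrt{Nt_k}$. In this ensemble $\rho_N(u)$ is the mean density of
the $u_k$, and $G_N(x|y)$ and $\Sigma_N(x)$ are the expectation values of
\begin{equation}
\Big(\frac xy\Big)^\nu\prod_k\frac{u_k^2+x^2}{u_k^2+y^2}
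\qquad{\rm and}\qquad
\frac\nu x+\sum_k\frac{2x}{u_k^2+x^2}.
\end{equation}
Statement (iv) says that $\rho_N\to\rho_S$, $G_N\to G$ and $\Sigma_N\to\Sigma$
as $N\to\infty$.

We use the Laguerre polynomials in the form
\begin{equation}
P_j(q)=N!\,q^jL_N^{\nu+j}(-q)
=N!\sum_{l=0}^N\binom{N+\nu+j}{\nu+j+l}\frac{q^{j+l}}{l!}.
\label{P}
\end{equation}
The polynomial $P_j$ is monic of degree $N+j$. By Laguerre orthogonality,
$\int_0^\infty t^lP_j(-t)w(t)\,dt=0$ for $0\le l<N$. In the identity
\[
\Delta(t)^2\prod_{k,i}(t_k+q_i)=\Delta(-t)\,\Delta(-t,q)/\Delta(q)
\]
we write $\Delta(-t,q)$ as a determinant whose columns are the polynomials
$1,z,\dots,z^{N-1}$, $P_0,\dots,P_{r-1}$. We expand $\Delta(-t)$ in monomials
and integrate row by row. Each $t_k$ has degree less than $N$ in these
monomials, so the entries $P_j(-t_k)$ drop out. The determinant factorizes, and
\begin{equation}
{\cal Z}_N(q_1,\dots,q_r)=\det[P(q_1);\dots;P(q_r)]/\Delta(q).
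\label{product}
\end{equation}

The bound $\binom{N+a}{a+l}\le(N+a)^{a+l}/(a+l)!$ allows us to take the limit
of (\ref{P}) term by term. Locally uniformly for complex masses,
\begin{equation}
\frac{P_j(x^2/4N)}{N!\,(2N)^\nu}\to2^{-j}f_j(x),\qquad
\frac{{\cal Z}_N(x_1^2/4N,\dots,x_r^2/4N)}
{[N!\,(2N)^\nu]^r\,(2N)^{r(r-1)/2}}\to F_r(x_1,\dots,x_r).
\label{limit}
\end{equation}
Coinciding masses are covered by Cauchy's formula on circles of distinct radii.
Since ${\cal Z}_N(q)\ge{\cal Z}_N(0)$ for $q_i\ge0$, we have
$F_r(\mu)\ge F_r(0)$ for real $\mu$. The series for $f_j$ starts with
$x^{2j}/[2^{\nu+j}(\nu+j)!]$, so $F_r(0)$ is the product of these leading
coefficients for $j<r$. This proves the positivity used in section 4.

For the density we fix one of the $N+1$ eigenvalues at $t=u^2/4N$. Its
repulsion from the others, $\prod_k(t_k-t)^2$, acts as two flavors with squared
mass $-t$. With $q_f=\mu_f^2/4N$ this gives
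\begin{equation}
\rho_N(u)=\frac u{2N}\,\frac{w(t)\prod_f(t+q_f)}{N!\,(N+\nu)!}\,
\frac{{\cal Z}_N(-t,-t,q)}{{\cal Z}_{N+1}(q)} .
\end{equation}
On inserting (\ref{limit}), the factors that depend on $N$ are asymptotic to
\[
\frac{(4N)^{-\nu-N_f}}{2N\,N!^2N^\nu}\cdot
\frac{N!^2(2N)^{2\nu+2N_f+1}}{N^{N_f}}=1 .
\]
What remains is the right hand side of (\ref{damgaard}). Hence
$\rho_N(u)\to\rho_S(u)$, including the normalization.

For the generating function, let $\tau=y^2/4N>0$ and
$(q_1,\dots,q_n)=(x^2,\mu^2)/4N$. We insert the partial fractions
\[
\prod_k\frac1{t_k+\tau}=\sum_k\frac1{t_k+\tau}\prod_{l\ne k}\frac1{t_l-t_k},
\]
whose $N+1$ terms contribute equally. Using (\ref{product}), we get
\begin{align}
\Big\langle\prod_k\frac{\prod_i(t_k+q_i)}{t_k+\tau}\Big\rangle_{N+1}
&=\int_0^\infty\frac{w(t)\,dt}{t+\tau}\;
\frac{\prod_i(t+q_i)\,{\cal Z}_N(-t,q)}{N!\,(N+\nu)!}\nonumber\\
&=\frac{\det[Q;P(q_1);\dots;P(q_n)]}{N!\,(N+\nu)!\,\Delta(q)},
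\label{ratio}
\end{align}
where $Q_j=\int_0^\infty P_j(-t)w(t)(t+\tau)^{-1}dt$. Rodrigues' formula,
$N!\,t^ae^{-t}L_N^a(t)=\partial_t^N(t^{N+a}e^{-t})$, and $N$ integrations by
parts give
\begin{equation}
\frac{Q_j}{N!}=(-1)^j\int_0^\infty
\frac{t^{\nu+j-1}e^{-t}\,dt}{(1+y^2/4Nt)^{N+1}}
\;\to\;(-1)^j\int_0^\infty t^{\nu+j-1}e^{-t-y^2/4t}\,dt
=2^{1-\nu-j}y^\nu k_j(y).
\end{equation}
The convergence is dominated, because the denominator is at least $y^2/4t$.
All rows of (\ref{ratio}) thus acquire the same column factors $2^{-j}$. After
division by a constant independent of the masses, (\ref{ratio}) tends to
\[
y^\nu\det[k(y);f(x);f(\mu_1);\dots;f(\mu_{N_f})]/\Delta(x^2,\mu^2).
\]
By (\ref{norm}), this limit equals $F_{N_f}(\mu)$ at $x=y$. Now $G_N$ is
$(x/y)^\nu$ times the ratio of (\ref{ratio}) to its value at $x=y$, so $G_N$
tends to (\ref{G}). The convergence is locally uniform in complex $x$. We may
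therefore differentiate, and $\Sigma_N\to\Sigma$. This completes the proof of
statement (iv).

\head{7. Conclusions}

We have shown that the zero-momentum partition function of pqChPT with one
valence quark gives the microscopic spectral density and the valence condensate
of the chGUE, for any $N_f$, any real sea quark masses and any fixed topological
charge. The supersymmetric part of the argument consists of the quadratic form
(\ref{action}) and the identity (\ref{key}). The only group integral that we
have quoted is the ordinary one, (\ref{hciz}).

The two extra flavors in Damgaard's relation are two rows of one determinant.
The valence quark gives a row of $I$ functions, and the ghost gives a row of
$K$ functions. The discontinuity of the ghost row is again a row of $I$
functions, and it is this row that the compact measure computes.

\head{Appendix A. Several Ghost Quarks}

Take $m$ ghosts with a positive diagonal mass matrix $Y$. The block $b$ is now
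a positive Hermitian $m\times m$ matrix, and the exponent $1-n$ in
(\ref{measure}) becomes $m-n$. With $S=b-\beta A^{-1}\alpha$ we have
$\Sdet U=\det A/\det S$ and
\[
dU\propto(\det A)^m(\det S)^n\,dA\,\frac{dS}{(\det S)^m}\,d\alpha\,d\beta .
\]
The shift gives no boundary terms, since $e^{-\frac12\Tr Y(S+S^{-1})}$ decays
faster than any power at the boundary of the positive cone and at infinity. The
last term of (\ref{action}) is replaced by
\[
-\Tr\,\beta A^{-1}(XA^{-1}\alpha+\alpha YS)S^{-1}.
\]
The outer factors $A^{-1}$ and $S^{-1}$ cancel $(\det A)^m(\det S)^n$ in the
Gaussian integral. What remains is the determinant of the map
$\alpha\mapsto XA^{-1}\alpha+\alpha YS$. It equals $\prod_{i,l}(z_i+\sigma_l)$,
where $z_i$ and $\sigma_l$ are the eigenvalues of $XA^{-1}$ and $YS$.

The integral over $A$ is (\ref{unitary}) with $p(z)=\prod_l(z+\sigma_l)$. In the
integral over $S$ we diagonalize $Y^{1/2}SY^{1/2}$. The invariant measure gives
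$\Delta(\sigma)^2\prod_l\sigma_l^{-m}d\sigma_l$, and the angular integral is
(\ref{hciz}) for $U(m)$ with $\xi=-y^2$ and $\eta=1/\sigma$. Since
$\Delta(1/\sigma)=\Delta(-\sigma)\prod_l\sigma_l^{1-m}$, antisymmetry leaves a
constant times
\[
\frac{\Delta(-\sigma)}{\Delta(y^2)}\prod_{l=1}^m
s_l^\nu e^{-\frac{y_l}2(s_l+1/s_l)}\frac{ds_l}{s_l},\qquad \sigma_l=y_ls_l .
\]
The three products combine as in (\ref{key}),
\[
\Delta(-\sigma)\prod_{i,l}(z_i+\sigma_l)\,\Delta(z)=\Delta(-\sigma,z).
\]
Integrating row by row we obtain, up to a nonzero constant independent of the
masses,
\begin{equation}
Z(x_1,\dots,x_n|y_1,\dots,y_m)\propto(\det X)^\nu\,
\frac{\det[k(y_1);\dots;k(y_m);f(x_1);\dots;f(x_n)]}
{\Delta(x^2)\,\Delta(y^2)} .
\end{equation}
This is the formula of \cite{SpV,FA}, derived here from the superintegral
without reference to random matrices.

\end{document}
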